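\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{On the size of the smallest unimodular completion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a $k\times n$ primitive integer matrix with entries bounded by $\lambda$, and let $r=n-k$. For fixed $n$, we study how small the $r$ rows that complete $A$ to a unimodular matrix can be. For every $1\le k<n$ and all but a proportion $\eps$ of the matrices $A$, we prove that the smallest completion has entries of size $\lambda^{k/(r(n-1))}$, up to a factor depending only on $n$ and $\eps$. For $n/2\le k\le n-2$ and most $A$, we also obtain an asymptotic formula for the probability that random rows complete $A$. It holds as soon as the bound on their entries exceeds this threshold by a large factor. In the worst case, measured by the height $H=\sqrt{\det AA^{\mathrm T}}$, the exponent is exactly $1/r$: a Las Vegas algorithm finds a completion of size $O(H^{1/r}\log 2H)$, and some matrices need size $\Omega(H^{1/r})$.
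\end{abstract}

\section{Introduction}

A matrix $A\in\Z^{k\times n}$ is \emph{primitive} if its rows form a basis of the lattice of all integer vectors in their real span. The square primitive matrices are the \emph{unimodular} ones, of determinant $\pm1$. Let $1\le k<n$ and $r=n-k$. A \emph{completion} of $A$ is a matrix $B\in\Z^{r\times n}$ such that $\binom AB$ is unimodular. Every primitive matrix has infinitely many completions. Writing $\norm{\cdot}$ for the largest absolute value of an entry, we put
\[
m(A)=\min\{\norm B: B\text{ is a completion of }A\},\qquad H(A)=\sqrt{\det AA^{\mathrm T}}.
\]

Chen, Feng, Liu and Wu \cite{CFLW} studied the probability that $A$ stays primitive when fewer than $r$ random rows are appended. They used it to find a completion with $\norm B\le n^{O(1)}\norm A$. This leaves two questions. How small can a completion really be? And how likely are $r$ random rows to form one?

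Throughout, $n$ is fixed. The constants in $O$, $\ll$ and $\asymp$ may depend on $n$ and on any parameter shown as a subscript.

\subsection{Main results}

For $\lambda\ge1$, let $\cP_k(\lambda)$ be the set of primitive $k\times n$ matrices with $\norm A\le\lambda$. There are about $\mu^{rn}$ matrices $B$ with $\norm B\le\mu$, and $\det\binom AB$ ranges over about $\lambda^k\mu^r$ values. So one expects no completion until $\mu$ reaches $\lambda^\theta$, where
\[
\theta=\frac{k}{r(n-1)}.
\]
We prove that this is where completions appear, without even a logarithmic loss.

\begin{thm}\label{thm:size}
Let $1\le k<n$ and $\eps>0$. There is a constant $C=C(n,\eps)$ such that, for every $\lambda\ge1$, all but a proportion $\eps$ of the matrices $A\in\cP_k(\lambda)$ satisfy
\[
C^{-1}\lambda^{\theta}\le m(A)\le C\lambda^{\theta}.
\]
\end{thm}

Thus the new rows are typically smaller than $\sqrt{\norm A}$ once two rows are missing. For a $3\times6$ matrix their size is $\norm A^{1/5}$.

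For an integer $\mu\ge1$, let $P(A,\mu)$ be the probability that an $r\times n$ matrix with independent entries, uniform on $\{-\mu,\dots,\mu\}$, is a completion of $A$. Let
\[
f_A=\lim_{t\to0^+}\frac1{2t}\Pr\Big[\,\Big|\det\binom AZ\Big|\le t\Big],\qquad Z\text{ uniform on }[-1,1]^{r\times n},
\]
be the density at zero of the corresponding real determinant. The proof of the next theorem shows that this limit exists and is positive.

\begin{thm}\label{thm:prob}
Let $n/2\le k\le n-2$ and $\eps>0$. There is a constant $C=C(n,\eps)$ such that, for every $\lambda\ge1$ and every integer $\mu\ge C\lambda^\theta$, all but a proportion $\eps$ of the matrices $A\in\cP_k(\lambda)$ satisfy
\[
P(A,\mu)=(1+\delta_A)\,\frac{2}{\zeta(2)\zeta(3)\cdots\zeta(r)}\cdot\frac{f_A}{\mu^{r}}\qquad\text{with }|\delta_A|\le\eps.
\]
\end{thm}

By Theorem \ref{thm:size}, the range of $\mu$ is best possible apart from the value of $C$. Exceptional matrices do exist, and in terms of the height we determine how bad they can be.

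\begin{thm}\label{thm:worst}
Let $1\le k<n$. Every primitive $A\in\Z^{k\times n}$ satisfies
\begin{equation}\label{eq:worst}
m(A)\ll H(A)^{1/r}\log 2H(A)\qquad\text{and}\qquad m(A)\ll\norm A^{k/(n-1)}\log2\norm A.
\end{equation}
For fixed $n$, a Las Vegas algorithm finds such completions in expected time polynomial in $\log2\norm A$. Conversely, there are primitive matrices with $H(A)\asymp\norm A$ arbitrarily large and $m(A)\gg H(A)^{1/r}$.
\end{thm}

\subsection{Implications}

Most matrices in $\cP_k(\lambda)$ have height about $\lambda^k$. In terms of the height, the typical exponent is therefore $1/(r(n-1))$, and the worst-case exponent is $n-1$ times as large. The second bound in \eqref{eq:worst} saves a power of $\norm A$ for every $A$ as soon as $r\ge2$.

Theorem \ref{thm:size} also has a form that does not mention the basis of the complement. Its exponent does not depend on the rank.

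\begin{cor}\label{cor:complement}
Let $1\le k<n$, $\lambda\ge1$ and $\eps>0$. For all but a proportion $\eps$ of the matrices $A\in\cP_k(\lambda)$, the least determinant of a lattice $\Gamma$ with $\Z^kA\oplus\Gamma=\Z^n$ is $\asymp_\eps H(A)^{1/(n-1)}$.
\end{cor}

\subsection{Techniques}

Fix a completion $B_0$ that lies very close to the row space of $A$, say $B_0\approx\xi A$. All other completions have the form $TA+\gamma B_0$, with $T$ integral and $\gamma\in\GL_r(\Z)$. A small completion is thus a matrix $\gamma$ of controlled size that moves $\xi$ close to the origin of the torus $(\R/\Z)^{r\times k}$.

The proof has three steps. First, we solve this problem for a Lebesgue-random $\xi$ by a second moment. This reduces to counting the solutions of $M\gamma=M'\gamma'$, which we do using the spacing of the singular vectors of unimodular matrices. Second, the problem does not change when $\xi$ moves in a cube of volume about $\lambda^{-kn}$, and the cubes of different matrices $A$ have bounded overlap. We can therefore pass from Lebesgue measure to integer matrices at the cost of a constant factor. Third, our second moment bound needs $k\ge r$, and we reach the other case by passing to orthogonal lattices.

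\subsection{Related work}

For $k=1$ and $k=n-1$, the central step in finding a completion is solving one linear equation. The distribution of its smallest solution was studied by Dinaburg and Sinai \cite{DS} and Risager and Rudnick \cite{RR} for $n=2$, and by Horesh and Karasik \cite{HK} in higher dimension. These two cases of Theorem \ref{thm:size} should not be regarded as new. For $2\le k\le n-2$ the solution must also satisfy the Pl\"ucker relations, and we know of no earlier determination of the exponent.

Forst and Fukshansky \cite{FF} count the extensions of a fixed primitive system as the bound on the new vectors tends to infinity; see also \cite{Forst}. In Theorem \ref{thm:prob} the new rows may instead be much smaller than the given ones. The algorithm of \cite{CFLW}, which is based on Storjohann's determinant reduction \cite{Storjohann}, guarantees entries linear in $\norm A$. Its dependence on $n$ is polynomial, which we do not claim for ours.

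The closest analogue is the problem of lifting from $\SL_n(\Z/q\Z)$ to $\SL_n(\Z)$, raised by Sarnak. There too the typical and worst-case exponents differ; see Kamber and Varj\'u \cite{KV} and their references. Mean square estimates are the usual route to optimal exponents for lattice orbits, as in the work of Ghosh, Gorodnik and Nevo \cite{GGN}. Thickening arithmetic points into small cubes is in the spirit of Marklof \cite{Marklof}. Lemma \ref{lem:regular} is a variant of Schmidt's counts of primitive lattices \cite{Schmidt68,Schmidt98}. The digit expansion in Section \ref{sec:umc} is related to partial linearization \cite{GSSV}.

\smallskip\noindent\textbf{Roadmap.} Section \ref{sec:proof} proves Theorems \ref{thm:size} and \ref{thm:prob} and Corollary \ref{cor:complement}. Section \ref{sec:umc} gives the algorithm and proves Theorem \ref{thm:worst}. Section \ref{sec:disc} compares the exponents and says what remains open.

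\section{Proof of Theorems \ref{thm:size} and \ref{thm:prob}}\label{sec:proof}

We write $|\cdot|$ for Euclidean length, and $N(A,\mu)$ for the number of completions of $A$ with $\norm B\le\mu$. Primitive matrices have positive density \cite{MRW}, so $\#\cP_k(\lambda)\asymp\lambda^{kn}$. The row lattice $\Lambda$ of a primitive matrix $A$ is called a primitive lattice, and $\det\Lambda=H(A)$. We use three standard facts from the geometry of numbers.
\begin{itemize}
\item[(L1)] Every lattice has a basis, called \emph{reduced}, whose lengths have product $\asymp$ the determinant.
\item[(L2)] Let $\cK$ be a symmetric convex body in the span of a lattice $\Lambda$. If $\cK\cap\Lambda$ spans this space, then every translate of $\cK$ contains $\ll\vol\cK/\det\Lambda$ points of $\Lambda$.
\item[(L3)] Let $\Lambda$ be the row lattice of a primitive $A$. The lattice $\Lambda^\perp$ of integer vectors orthogonal to $\Lambda$ has determinant $\det\Lambda$. The projection $\bar\Lambda$ of $\Z^n$ to the orthogonal complement of $\Lambda$ has determinant $1/\det\Lambda$. A matrix $B$ completes $A$ exactly when its rows project to a basis of $\bar\Lambda$.
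\end{itemize}
If $r=1$, then (L3) places every completion within distance $1$ of the row space. Rounding its coordinates gives
\begin{equation}\label{eq:lastrow}
m(A)\le\tfrac12(n-1)\norm A+1\qquad(k=n-1).
\end{equation}

\subsection{Counting matrices and lattices}

\begin{lem}\label{lem:count}
Let $d\le n$ and $g\in\GL_d(\R)$. The number of $U\in\GL_d(\Z)$ with $\norm{gU}\le1$ is $\ll|\det g|^{1-d}$. A lattice $\Lambda$ of rank $d$ has $\ll(R^d/\det\Lambda)^{d-1}$ bases whose vectors all have length at most $R$. Moreover,
\begin{equation}\label{eq:large}
N(A,\mu)\ll\mu^{r(n-1)}/H(A)\qquad\text{whenever }\mu\ge\norm A.
\end{equation}
\end{lem}

\begin{proof}
The first claim is trivial for $d=1$. For $d\ge2$, the ball $\norm x\le R$ in the group of real matrices of determinant $\pm1$ has Haar measure $\ll R^{d(d-1)}$ \cite{DRS}. Fix a compact neighbourhood $\mathcal O$ of the identity such that the sets $U\mathcal O$, $U\in\GL_d(\Z)$, are disjoint. Take $R=|\det g|^{-1/d}$. For the matrices being counted, the sets $RgU\mathcal O$ are disjoint, have the measure of $\mathcal O$, and lie in a ball of radius $O(R)$. This proves the first claim, and the second is its transpose.

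For \eqref{eq:large}, put $H=H(A)$. The lattice $\bar\Lambda$ has $\ll(\mu^rH)^{r-1}$ bases of length $O(\mu)$. By (L2), each of the $r$ basis vectors has $\ll\mu^k/H$ lifts of length $O(\mu)$.
\end{proof}

\paragraph{Proof of the lower bound in Theorem \ref{thm:size}.}
Apply Lemma \ref{lem:count} with $g=\mathrm{diag}(\lambda^{-1}I_k,\mu^{-1}I_r)$. It gives
\[
\sum_{A\in\cP_k(\lambda)}N(A,\mu)\ll(\lambda^k\mu^r)^{n-1}=(\mu/\lambda^\theta)^{r(n-1)}\lambda^{kn}.
\]
So the proportion of matrices with $m(A)\le\lambda^\theta/C$ is $\ll C^{-r(n-1)}$.\qed

\medskip
Next we set aside the matrices of degenerate shape. For $\xi\in\R^{r\times k}$ put
\[
\kappa=\lambda^{k/r},\qquad g_\xi=\begin{pmatrix}\lambda^{-1}I_k&0\\-\kappa\xi&\kappa I_r\end{pmatrix},\qquad\text{so that }\det g_\xi=1.
\]
We call $A\in\cP_k(\lambda)$ \emph{$L$-regular} (at scale $\lambda$) if $\norm{g_\xi U}\le L$ for some $\xi$ and some unimodular $U=\binom A{B_0}$. In that case $h=g_\xi U$ satisfies $\norm{h^{-1}}\ll_L1$. The first $k$ rows of $h$ form $A/\lambda$, and the last $r$ columns of $U^{-1}=h^{-1}g_\xi$ form a basis of $\Lambda^\perp$. Hence
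\begin{itemize}
\item[(R1)] all $k$ singular values of $A$ are $\asymp_L\lambda$;
\item[(R2)] $\Lambda^\perp$ has a basis with entries $\ll_L\lambda^{k/r}$.
\end{itemize}

\begin{lem}\label{lem:regular}
\textup{(a)} The number of primitive lattices in $\Z^n$ of rank $k$ and determinant at most $X$ is $\ll X^n$.

\textup{(b)} For every $\eta>0$ there is an $L$ such that, for all $\lambda\ge1$,
\[
\sum_{\substack{A\in\cP_k(\lambda)\\A\text{ not $L$-regular}}}\frac{\lambda^k}{H(A)}\le\eta\lambda^{kn}.
\]
In particular, the matrices that are not $L$-regular form a proportion $O(\eta)$ of $\cP_k(\lambda)$.
\end{lem}

\begin{proof}
Choose reduced bases of $\Lambda$ and $\bar\Lambda$. Round their lengths up to powers of two, $\alpha_1\le\dots\le\alpha_k$ and $\beta_1\le\dots\le\beta_r$, and call $(\alpha,\beta)$ the type of $\Lambda$. With $X=\prod\alpha_i$, we have $\det\Lambda\asymp X$ and $\prod\beta_j\asymp1/X$.

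Fix a type. For $\xi$ with rows $\xi_j$, count the unimodular matrices $\binom AB$ whose rows satisfy
\begin{equation}\label{eq:type}
|a_i|\le2\alpha_i,\qquad|b_j-\xi_jA|\le3\beta_j.
\end{equation}
By Lemma \ref{lem:count} this count is $O(1)$, and so is its integral over $\xi\in[0,1)^{r\times k}$.

Now let $\Lambda$ have this type. Adding multiples of the first basis vector to the last gives at least $\alpha_k/\alpha_1$ bases $A$ of $\Lambda$ with $|a_i|\le2\alpha_i$. Likewise $\bar\Lambda$ has at least $\beta_r/\beta_1$ bases with lengths at most $2\beta_j$. Fix one basis of each kind. The lifts of the second are the matrices $B+TA$ with $T\in\Z^{r\times k}$. Together they contribute to the integral the volume of the set of all $\xi\in\R^{r\times k}$ that satisfy \eqref{eq:type} for one fixed lift. This volume is $\gg\prod_j(\beta_j^k/X)\asymp X^{-n}$. Therefore the number of lattices of type $(\alpha,\beta)$ is
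\begin{equation}\label{eq:typecount}
\ll X^n\cdot\frac{\alpha_1}{\alpha_k}\cdot\frac{\beta_1}{\beta_r}.
\end{equation}
For given $X$, there are $\ll(a+1)^n(b+1)^n$ types with $\alpha_k/\alpha_1=2^a$ and $\beta_r/\beta_1=2^b$. Summing \eqref{eq:typecount} proves (a).

By Lemma \ref{lem:count}, a lattice of this type has $\ll(\lambda^k/X)^{k-1}$ bases in $\cP_k(\lambda)$, and it has none unless $X\ll\lambda^k$. So the type contributes
\[
\ll\lambda^{kn}\Big(\frac X{\lambda^k}\Big)^r\frac{\alpha_1}{\alpha_k}\cdot\frac{\beta_1}{\beta_r}
\]
to the sum of $\lambda^k/H(A)$ over $\cP_k(\lambda)$. If $L_0$ is large, the types with $X<\lambda^k/L_0$ or $\beta_r>L_0\beta_1$ contribute at most $\eta\lambda^{kn}$ in total. Every other type has $\beta_r\ll_{L_0}1/\kappa$, so its matrices are $L$-regular for some $L$ depending only on $L_0$ and $n$. The last claim follows from $H(A)\ll\lambda^k$.
\end{proof}

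\subsection{Equidistribution on a torus}

In this subsection $k\ge r\ge2$. The following lemma is the main estimate.

\begin{lem}\label{lem:collision}
Let $c\ge1$, $D\ge2$ and $Q\ge1$, with $Q^k\le D^{r-1}$, and put $\Delta=D^{r(r-1)}$. Let $\cS$ be the set of $\gamma\in\GL_r(\Z)$ whose $r-1$ largest singular values lie in $[D/c,cD]$. The number of solutions of
\[
M\gamma=M'\gamma',\qquad\gamma,\gamma'\in\cS,\quad M,M'\in\Z^{k\times r},\quad0<\norm M,\norm{M'}\le Q,
\]
is $\ll_c\Delta Q^{rk}+\Delta^2D^{-1/k}\log^2D$.
\end{lem}

\begin{proof}
Constants may depend on $c$. By Lemma \ref{lem:count}, $\#\cS\ll\Delta$. For a nonzero real matrix $V$, let $s(V)$ be its largest singular value and $\Pi(V)$ the product of its nonzero singular values.

\smallskip\noindent\emph{Spacing.}
Let $\gamma\in\cS$ have singular values $\sigma_1\ge\dots\ge\sigma_r$. Their product is $1$, so $\sigma_r\asymp D^{1-r}$. Let $w_\gamma$ and $v_\gamma$ be the unit column and row vectors that belong to $\sigma_r$ in a singular value decomposition. Then
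\[
|\gamma w_\gamma|=|v_\gamma\gamma|=\sigma_r,\qquad\gamma^{-1}=\sigma_r^{-1}w_\gamma v_\gamma+O(1/D).
\]
If $|w_\gamma-w_{\gamma'}|\le2D^{-r}$, then $|\gamma'w_\gamma|\ll D^{1-r}$, and hence the integer matrix $\gamma'\gamma^{-1}$ is bounded. So the spherical caps of radius $D^{-r}$ around the points $w_\gamma$ have bounded overlap. Each has measure $\asymp1/\Delta$.

Let $V$ be a real matrix with $r$ columns and rank $j\ge1$, and let $t\ge s(V)D^{-r}$. If $|Vw_\gamma|\le t$, the cap around $w_\gamma$ lies in the set of unit vectors with $|Vw|\le2t$. The cone joining this set to the origin lies in a box of volume $\ll t^j/\Pi(V)$. Therefore
\begin{equation}\label{eq:spacing}
\#\{\gamma\in\cS:|Vw_\gamma|\le t\}\ll\Delta\,t^j/\Pi(V).
\end{equation}
By transposition, the same holds with $v_\gamma^{\mathrm T}$ in place of $w_\gamma$.

Choose $\tau\asymp QD^{1-r}$ so that every $V=M\gamma$ with $\norm M\le Q$ and $\gamma\in\cS$ satisfies
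\begin{equation}\label{eq:tau}
s(V)\le\tau D^r,\qquad|Vw_\gamma|\le\tau.
\end{equation}
We sort the solutions by the rank $j$ of $M$.

\smallskip\noindent\emph{Rank $j<r$.}
Fix $M$ and $\gamma$. The matrix $\gamma'$ determines $M'$. By \eqref{eq:spacing} and \eqref{eq:tau}, there are $\ll\Delta\tau^j/\Pi(M\gamma)$ choices of $\gamma'$.

Let $W$ be the row space of $M$, and let $d_\gamma$ be the distance from $v_\gamma$ to $W$. We have $\Pi(M\gamma)=\Pi(M)J$, where $J$ is the factor by which $y\mapsto y\gamma$ scales volumes in $W$. Also $\Pi(M)\ge1$, since $\Pi(M)^2$ is the sum of the squares of the $j\times j$ minors of $M$. For every row vector $y$,
\[
|y\gamma|^2\ge\sigma_{r-1}^2\big(|y|^2-\langle y,v_\gamma\rangle^2\big)+\sigma_r^2\langle y,v_\gamma\rangle^2.
\]
On $W$, the quadratic form on the right has determinant $\sigma_{r-1}^{2j-2}\big(\sigma_{r-1}^2d_\gamma^2+\sigma_r^2(1-d_\gamma^2)\big)$. Hence
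\[
\Pi(M\gamma)\gg D^j\max(d_\gamma,D^{-r}).
\]
Since $j<r$, there is a unit vector orthogonal to $W$. Using it as $V$ in the transposed form of \eqref{eq:spacing} shows that $\#\{\gamma:d_\gamma\le t\}\ll\Delta t$ for $t\ge D^{-r}$. Summing over dyadic ranges of $d_\gamma$, we obtain
\[
\sum_{\gamma\in\cS}\Pi(M\gamma)^{-1}\ll\Delta D^{-j}\log D.
\]

The number of matrices $M$ of rank $j$ is $\ll Q^{jk}\log2Q$, as in \cite{Katznelson}. Indeed, the primitive lattice $\Gamma=W\cap\Z^r$ has determinant $\ll Q^j$. By (L2) it accounts for $\ll(Q^j/\det\Gamma)^k$ matrices. We sum this with Lemma \ref{lem:regular}(a) in dimension $r\le k$.

The solutions of rank $j$ therefore number
\[
\ll\Delta\tau^j\cdot\Delta D^{-j}\log D\cdot Q^{jk}\log2Q\ll\Delta^2\big(Q^{k+1}D^{-r}\big)^j\log^2D.
\]
Finally, $Q^{k+1}\le D^{r-1+(r-1)/k}\le D^{r-1/k}$.

\smallskip\noindent\emph{Rank $r$.}
This time fix $\gamma$ and $\gamma'$. Let $\phi$ be the sine of the angle between $w_\gamma$ and $w_{\gamma'}$. By \eqref{eq:tau}, every row of $M\gamma$ lies in the convex body
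\[
\{x\in\R^r:|x|\le\tau D^r,\ |xw_\gamma|\le\tau,\ |xw_{\gamma'}|\le\tau\}.
\]
Its volume is $\ll(\tau D^r)^{r-2}\,\tau\min(\tau D^r,\tau/\phi)\ll Q^r/(1+D^r\phi)$. If a solution of rank $r$ exists, then (L2) applies to this body. So there are $\ll Q^{rk}(1+D^r\phi)^{-k}$ such solutions.

For fixed $\gamma$, apply \eqref{eq:spacing} with $V=I-w_\gamma w_\gamma^{\mathrm T}$. For $i\ge0$, it shows that $\ll2^{i(r-1)}$ matrices $\gamma'$ have $D^r\phi\le2^i$. The series $\sum_i2^{i(r-1-k)}$ converges because $k\ge r$. So the solutions of rank $r$ number $\ll\Delta Q^{rk}$.
\end{proof}

We also need the distribution of $\GL_r(\Z)$ at large scale. Put $c_r=2/(\zeta(2)\cdots\zeta(r))$. As $t\to0^+$, the measures $(2t)^{-1}\mathbf 1_{|\det Y|\le t}\,dY$ on $\R^{r\times r}$ converge vaguely to a nonzero Radon measure $\omega$, which is homogeneous of degree $r(r-1)$. For every continuous $G$ of compact support,
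\begin{equation}\label{eq:mauc}
\lim_{D\to\infty}D^{-r(r-1)}\sum_{\gamma\in\GL_r(\Z)}G(\gamma/D)=c_r\int G\,d\omega.
\end{equation}
These statements are Maucourant's theorems \cite{Maucourant} on rescaled Haar measures and lattices, applied to the two components $\det=\pm1$. Here Haar measure is normalized by disintegrating $dY$ along the determinant, so that $\SL_r(\Z)$ has covolume $\zeta(2)\cdots\zeta(r)$.

For $D,Q>0$ put $E=D^{r(r-1)}Q^{-rk}$. On $\R^{r\times n}=\R^{r\times k}\times\R^{r\times r}$ define the measures $\rho=c_r\,dX\,d\omega(Y)$ and
\[
\rho_\xi(\Phi)=\frac1E\sum_{\gamma\in\GL_r(\Z)}\ \sum_{T\in\Z^{r\times k}}\Phi\big(Q(\gamma\xi+T),\,\gamma/D\big).
\]
The measure $\rho$ is homogeneous of degree $r(n-1)$, and $\rho_\xi$ depends only on $\xi$ modulo $1$.

\begin{prop}\label{prop:torus}
For every continuous $\Phi$ of compact support,
\[
\int_{[0,1)^{r\times k}}|\rho_\xi(\Phi)-\rho(\Phi)|\,d\xi\longrightarrow0\qquad\text{as }\min(D,E)\to\infty.
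\]
\end{prop}

\begin{proof}
Each $\gamma$ preserves Lebesgue measure on the torus. With $\Delta=D^{r(r-1)}$, this gives
\begin{equation}\label{eq:L1}
\int|\rho_\xi(\Phi)|\,d\xi\le\frac1\Delta\sum_\gamma\int|\Phi(X,\gamma/D)|\,dX.
\end{equation}
By \eqref{eq:L1} and uniform approximation, we may assume that $\Phi(X,Y)=F(X)G(Y)$. Approximating $F$ in $L^1$, we may then assume that $F$ is a Schwartz function whose Fourier transform $\widehat F$ has compact support. Choose $R\ge1$ so that $\widehat F$ and $G$ vanish on matrices of norm greater than $R$.

Let $\eta>0$. We apply \eqref{eq:large} and Lemma \ref{lem:regular}(b), in dimension $r$ and at scale $RD$, to the first $r-1$ rows of $\gamma$. For suitable $L$, these rows are $L$-regular for all but $O_R(\eta\Delta)$ of the matrices with $\norm\gamma\le RD$. By (R1), the remaining matrices lie in the set $\cS$ of Lemma \ref{lem:collision}, for some $c$ depending on $L$ and $R$. So restricting $\gamma$ to $\cS$ changes $\rho_\xi(\Phi)$ by $O_\Phi(\eta)$ in $L^1$.

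By Poisson summation, the restricted sum is
\[
\frac1\Delta\sum_{\gamma\in\cS}G(\gamma/D)\sum_{M\in\Z^{k\times r}}\widehat F(M/Q)\,e^{2\pi i\tr(M\gamma\xi)}.
\]
By \eqref{eq:mauc}, the terms with $M=0$ give $\rho(\Phi)+O_\Phi(\eta)+o(1)$. If $RQ<1$, there are no other terms. Otherwise Lemma \ref{lem:collision} applies with $RQ$ in place of $Q$, once $E$ is large. By Parseval's identity, the sum of the other terms has mean square
\[
\ll_{\Phi,\eta}E^{-1}+D^{-1/k}\log^2D,
\]
which tends to zero. Since $\eta$ was arbitrary, the proposition follows.
\end{proof}

\subsection{The case of $k\ge n/2$}

\paragraph{Proof of Theorem \ref{thm:prob}.}
Take $D=\kappa\mu$ and $Q=\lambda/\mu$. Then
\[
E=\mu^{r(n-1)}\lambda^{-k}=(\mu/\lambda^\theta)^{r(n-1)},
\]
so $\mu\ge C\lambda^\theta$ implies $\min(D,E)\ge C$. For a matrix $h$ of determinant $\pm1$, let $\cK_h=\{Z\in\R^{r\times n}:\norm{Zh}\le1\}$.

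Let $U=\binom A{B_0}$ be unimodular, let $\xi$ be arbitrary, and put $h=g_\xi U$. The completions of $A$ are the matrices $B=TA+\gamma B_0$, each for a unique pair $(T,\gamma)$. Multiplying out gives
\[
B/\mu=\big(Q(\gamma\xi+T),\ \gamma/D\big)\,h.
\]
Hence $N(A,\mu)=E\rho_\xi(\cK_h)$.

The substitution $Z=(X,Y)h$ preserves volume and maps $\cK_h$ onto $[-1,1]^{r\times n}$. It also gives $\det\binom AZ=\pm\lambda^k\det Y$. The boundary of $\cK_h$ is $\rho$-null, because $\rho$ is homogeneous. By the definition of $\omega$, the limit $f_A$ therefore exists, and $\rho(\cK_h)=c_r2^{rn}\lambda^kf_A>0$. We have shown that
\begin{equation}\label{eq:ratio}
\frac{N(A,\mu)}{(2\mu)^{rn}\,c_rf_A\mu^{-r}}=\frac{\rho_\xi(\cK_h)}{\rho(\cK_h)}.
\end{equation}
The left side does not depend on $\xi$ or $B_0$. Call $A$ \emph{bad} if it differs from $1$ by more than $\eps/2$. Since $P(A,\mu)=N(A,\mu)/(2\mu+1)^{rn}$ and $\mu\ge C$, it suffices to show that the bad matrices form a proportion at most $\eps$ when $C$ is large.

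Choose $L$ so that all but a proportion $\eps/2$ of $\cP_k(\lambda)$ is $L$-regular. The set $\mathcal H$ of matrices $h$ with $\det h=\pm1$ and $\norm h\le L+k$ is compact. Given $\delta>0$, there is therefore a finite list of pairs $\Phi^\pm$ of continuous functions such that every $h\in\mathcal H$ satisfies
\[
\mathbf 1_{(1-\delta)\cK_h}\le\Phi^-\le\mathbf 1_{\cK_h}\le\Phi^+\le\mathbf 1_{(1+\delta)\cK_h}
\]
for one of the pairs. We have $\rho((1\pm\delta)\cK_h)=(1\pm\delta)^{r(n-1)}\rho(\cK_h)$ and $\rho(\cK_h)\gg_L1$. Take $\delta$ small and apply Proposition \ref{prop:torus} to these functions. We obtain a periodic set $\mathcal B\subset\R^{r\times k}$ such that the right side of \eqref{eq:ratio} is within $\eps/2$ of $1$ for all $\xi\notin\mathcal B$ and all $h\in\mathcal H$. The measure of $\mathcal B_0=\mathcal B\cap[0,1)^{r\times k}$ tends to zero as $C\to\infty$, uniformly in $\lambda$ and $\mu$.

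Now let $A$ be bad and $L$-regular, with $\norm{g_{\xi_0}U}\le L$. On the cube $\norm{\xi-\xi_0}\le1/(\lambda\kappa)$ we have $g_\xi U\in\mathcal H$. By \eqref{eq:ratio}, the whole cube lies in $\mathcal B$. Its volume is at least $(\lambda\kappa)^{-rk}=\lambda^{-kn}$. Replacing $(\xi,B_0)$ by $(\xi+T,B_0+TA)$ changes neither $A$ nor $g_\xi U$. We may thus fold the cubes into $[0,1)^{r\times k}$, and Lemma \ref{lem:count} gives
\[
\lambda^{-kn}\,\#\{A\text{ bad and $L$-regular}\}\le\int_{\mathcal B_0}\#\{U\in\GL_n(\Z):\norm{g_\xi U}\le L+k\}\,d\xi\ll_L\vol\mathcal B_0.
\]
For large $C$, these matrices form a proportion at most $\eps/2$.\qed

\medskip
Theorem \ref{thm:prob} gives the upper bound in Theorem \ref{thm:size} for $n/2\le k\le n-2$. For $k=n-1$ we have $\theta=1$, and the bound is \eqref{eq:lastrow}.

\subsection{The case of $k<n/2$}

Choose $L$ so that all but a proportion $\eps/2$ of $\cP_k(\lambda)$ is $L$-regular. By (R2), we can assign to each $L$-regular $A$ a basis $K\in\cP_r(\kappa')$ of $\Lambda^\perp$, where $\kappa'\asymp_L\lambda^{k/r}$. If $A$ and $A'$ receive the same $K$, then $A'=\gamma A$ with $\gamma\in\GL_k(\Z)$, and $\gamma$ is bounded by (R1). So the assignment is $O_L(1)$-to-one, and $\#\cP_r(\kappa')\asymp_L\lambda^{kn}$. We may therefore discard any sufficiently small proportion of $\cP_r(\kappa')$, and lose only a proportion $\eps/2$ of the matrices $A$.

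Since $r>n/2$, Theorem \ref{thm:size} is already proved for $K$. For a large constant $R\ge1$, all but a small proportion of the matrices $K$ have a completion $W\in\cP_k(\nu)$, where
\[
\nu=R\,\kappa'^{\,r/(k(n-1))}\le R\kappa'.
\]
By \eqref{eq:large}, a given $W$ completes at most $N(W,R\kappa')\ll_R\kappa'^{\,r(n-1)}/H(W)$ matrices $K$. Given $\eta$, let $L'$ be the constant from Lemma \ref{lem:regular}(b). The number of matrices $K$ with a completion in $\cP_k(\nu)$ that is not $L'$-regular at scale $\nu$ is then
\[
\ll_R\eta\,\kappa'^{\,r(n-1)}\nu^{k(n-1)}\ll_R\eta\,\kappa'^{\,rn}.
\]
We take $\eta$ small in terms of $R$, $L$ and $\eps$, and discard these matrices too.

For each remaining $A$, the matrix $K$ has an $L'$-regular completion $W$. Let $\Gamma$ be the row lattice of $W$. Then $\Z^n=\Lambda^\perp\oplus\Gamma$, and dually $\Z^n=\Lambda\oplus\Gamma^\perp$. So every basis of $\Gamma^\perp$ completes $A$. Applying (R2) to $W$, we find
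\[
m(A)\ll_\eps\nu^{k/r}\ll_\eps\kappa'^{\,1/(n-1)}\ll_\eps\lambda^\theta.
\]
This finishes the proof of Theorem \ref{thm:size}.\qed

\paragraph{Proof of Corollary \ref{cor:complement}.}
By Lemma \ref{lem:regular} and (R1), we may assume that $H(A)\asymp_\eps\lambda^k$. Theorem \ref{thm:size} and Hadamard's inequality give a complement of determinant $\ll_\eps\lambda^{r\theta}=\lambda^{k/(n-1)}$.

Conversely, let $X=\delta\lambda^{k/(n-1)}$ with $0<\delta\le1$. A primitive lattice $\Gamma$ of rank $r$ and determinant at most $X$ has a basis with entries $\ll\lambda$. By \eqref{eq:large}, it is a complement for $\ll\lambda^{k(n-1)}/\det\Gamma$ matrices in $\cP_k(\lambda)$. By Lemma \ref{lem:regular}(a), the sum over $\Gamma$ is $\ll\lambda^{k(n-1)}X^{n-1}=\delta^{n-1}\lambda^{kn}$. Now take $\delta$ small.\qed

\section{Unimodular matrix completion}\label{sec:umc}

Reducing the last row as in \eqref{eq:lastrow} makes it about as small as the shortest basis of the lattice spanned by the other $n-1$ rows. We therefore choose the first $r-1$ new rows so that this lattice has a much shorter basis than $A$.

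\subsection{Appending a row near a target}

The next lemma is a standard sieve argument; compare the perturbation step in \cite{KV}.

\begin{lem}\label{lem:append}
Let $\Lambda\subset\Z^n$ be a primitive lattice of rank at most $n-2$, and let $x\in\R^n$. Suppose that $Z\ge\max(2,\det\Lambda,\norm x)$. Let $b$ be uniform on a cube of $M^n$ integer points around $x$, where $M=\lceil C\log Z\rceil$ and $C=C(n)$ is large. With probability at least $1/3$, the lattice $\Lambda+\Z b$ is primitive and has larger rank than $\Lambda$.
\end{lem}

\begin{proof}
A reduced basis of $\Lambda^\perp$ defines a surjection $\pi=(\pi_1,\dots,\pi_s)\colon\Z^n\to\Z^s$. Its kernel is $\Lambda$, its coefficients are $\ll Z$, and $s\ge2$. We need $\pi(b)\not\equiv0$ modulo every prime $p$.

The map $\pi$ has rank at least two modulo $p$. So the primes $p\le M$ cause failure with probability at most $\sum_{p\le M}(1/p+1/M)^2$. This is less than $1/2$ for large $M$.

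For the primes $p>M$, let $u_i$ be the coefficient of $b_n$ in $\pi_i$, and order the coordinates so that $u_1\ne0$. There are $O(\log Z)$ primes dividing $u_1$, and each causes failure with probability at most $1/M$. The linear form $\psi=u_1\pi_2-u_2\pi_1$ is nonzero, so it vanishes at $b$ with probability at most $1/M$. It does not involve $b_n$. Condition on values of $b_1,\dots,b_{n-1}$ with $\psi(b)\ne0$. Since $|\psi(b)|\ll Z^3M$, this integer has $O(\log Z)$ prime factors $p>M$. Only these can cause failure, and each one not dividing $u_1$ does so for at most one value of $b_n$. The total is $O(\log Z/M)$, which is at most $1/6$ for large $C$.
\end{proof}

To \emph{append a row near $x$} will mean to draw such vectors $b$ until one succeeds. In the algorithms below, all determinants and targets are bounded by a fixed power of the input height or norm. So $\norm{b-x}\ll\ell$, where $\ell=\log2H(A)$ or $\ell=\log2\norm A$, respectively.

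\subsection{Proof of Theorem \ref{thm:worst}}

\paragraph{The bound in terms of the height.}
The algorithm is as follows.
\begin{enumerate}
\item Compute a reduced basis $a_1,\dots,a_k$ of the row lattice. Let $T$ be the least positive integer with $T^r>\prod\norm{a_i}$, and put $d_i=\lfloor\log_T\norm{a_i}\rfloor$.
\item Put $b_{i,0}=a_i$. For each $i$ and $1\le j\le d_i$, append a row $b_{i,j}$ near $a_i/T^j$.
\item Append rows near $0$ until there are $n-1$ rows in all.
\item Put $c_{i,j}=b_{i,j}-Tb_{i,j+1}$ for $0\le j<d_i$, and $c_{i,d_i}=b_{i,d_i}$.
\item Find a last row by an extended gcd computation. Reduce it, as in \eqref{eq:lastrow}, against all the $c_{i,j}$ and the rows of Step 3.
\item Return the $c_{i,j}$ with $j\ge1$, together with the rows of Steps 3 and 5.
\end{enumerate}
We have $2\le T\ll H(A)^{1/r}$ and $\sum d_i\le r-1$. So Lemma \ref{lem:append} applies each time it is used. Every $c_{i,j}$ has norm $\ll T\ell$. The change of basis in Step 4 is triangular with unit diagonal. Hence the $c_{i,j}$ with $j\ge0$ generate the same lattice as the $b_{i,j}$ with $j\ge0$, and likewise for $j\ge1$. The first fact shows that the last row has norm $\ll T\ell$. The second shows that the output completes $A$.

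\paragraph{The bound in terms of the entries.}
Write $r-1=qk+t$ with $0\le t<k$. Put
\[
T=\big\lceil\norm A^{k/(n-1)}\big\rceil,\qquad Y=T^{t/k},\qquad A^*=A/T^q.
\]
Since $n-1=(q+1)k+t$, we have $\norm{A^*}\le TY$. Put $B_0=A$. For $1\le j\le q$, append a block $B_j$ of $k$ rows near the rows of $A/T^j$. The blocks $C_j=B_j-TB_{j+1}$, for $0\le j<q$, have norm $\ll T\ell$.

Next we find $S\in[-1/Y,1/Y]^{t\times k}$ such that the lattice
\[
\Gamma_S=\big\{\big(Y(x+yS),\ y/T\big):x\in\Z^k,\ y\in\Z^t\big\},
\]
which has determinant $1$, has a basis of norm $O(1)$. For $t=0$ this is trivial. Otherwise choose $S$ uniformly, and let $0<\delta<1$. A nonzero vector of $\Gamma_S$ with norm at most $\delta$ must have $0<\norm y\le T$. For fixed $y$, the $k$ coordinates of $yS$ are independent. Each has density at most $Y/\norm y$ on an interval of length $\ll\norm y/Y$. So each lies within $\delta/Y$ of an integer with probability $\ll\delta(1/Y+1/\norm y)$. The probability that such a vector exists is therefore
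\[
\ll\delta^k\sum_{0<\norm y\le T}\big(Y^{-k}+\norm y^{-k}\big)\ll\delta^k,
\]
because $Y^k=T^t$ and $t<k$. For a small constant $\delta$, (L1) gives the required basis with probability at least $1/2$.

Append a block $B'$ of $t$ rows near the rows of $SA^*$. Then $\norm{B'}\ll T\ell$, and there are now $n-1$ rows. The basis vectors of $\Gamma_S$ have $\norm{x+yS}\ll1/Y$ and $\norm x,\norm y\ll T$. Hence the vectors
\[
xB_q+yB'=(x+yS)A^*+O(T\ell)
\]
have norm $\ll T\ell$. They form a basis $C'$ of the lattice generated by $B_q$ and $B'$. Thus $C_0,\dots,C_{q-1},C'$ is a basis of the lattice generated by all $n-1$ rows, and \eqref{eq:lastrow} gives a last row of norm $\ll T\ell$. We return this row together with $B'$ if $q=0$, and together with $C_1,\dots,C_{q-1},C'$ if $q\ge1$.

\paragraph{Running time.}
Both algorithms use an expected $O(1)$ gcd computations and LLL reductions \cite{LLL}, on numbers with $O(\log2\norm A)$ bits. In the second, we may round $S$ to precision $1/(TY)$ and replace $Y$ by $\lceil Y\rceil$ in $\Gamma_S$. This changes the lattice only by a bounded linear map with bounded inverse.

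\paragraph{The lower bound.}
For an integer $u\ge1$, let $A$ have the rows $(2u+1)e_1+(2u-1)e_2$ and $e_3,\dots,e_{k+1}$. It is primitive, and $H(A)\asymp\norm A\asymp u$. For any completion $B$,
\[
\pm1=\det\binom AB=2u(x+y)+(x-y),
\]
where $x$ and $y$ are signed $r\times r$ minors of $B$. If $x+y=0$, the right side is even. So $x+y\ne0$, and
\[
2u-1\le|x-y|\le2\,r!\,\norm B^r.
\]
This proves Theorem \ref{thm:worst}.\qed

\section{Discussions}\label{sec:disc}

Table \ref{tab:exp} lists the exponents of $\norm A$ in some small cases. The exponent in the bound of \cite{CFLW} is $1$ in all of them.

\begin{table}[ht]
\centering
\caption{Exponents of $\norm A$ in the size of the smallest completion}\label{tab:exp}
\smallskip
\begin{tabular}{lcccccc}
\toprule
$(n,k)$&$(3,1)$&$(4,1)$&$(4,2)$&$(5,2)$&$(5,3)$&$(6,3)$\\
\midrule
Typical, exact&$1/4$&$1/9$&$1/3$&$1/6$&$3/8$&$1/5$\\
Worst case, lower bound&$1/2$&$1/3$&$1/2$&$1/3$&$1/2$&$1/3$\\
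Worst case, upper bound&$1/2$&$1/3$&$2/3$&$1/2$&$3/4$&$3/5$\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{thm:worst} determines the worst-case exponent of $H(A)$ for every $k$. It determines the worst-case exponent of $\norm A$ only for $k=1$ and $k=n-1$. In the other cases that exponent lies between $1/r$ and $k/(n-1)$.

Three further questions remain open here. The first is whether Theorem \ref{thm:prob} holds for $k<n/2$; our duality argument preserves the order of magnitude of a completion but loses the asymptotic count. The second is whether, for $2\le k\le n-2$, the completions of Theorem \ref{thm:size} can be found in polynomial time; the proof gives only their existence. The third is how the constants grow with $n$.

\end{document}
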